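# Almost Periodic Solutions of Analytic Systems without Uniform Contraction, with Applications to Global Entrainment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis and Krstic proved that an almost periodic system with a solution trapped in a convex, compact set has an attracting almost periodic solution, provided that contraction accumulates uniformly in time. Their condition amounts to a positive mean contraction rate. We remove it for analytic systems that are nonlinear at one instant. Suppose that the vector field is analytic in the state, a solution is trapped away from the boundary, the mean contraction rate in a strictly convex norm is non-negative, and at some time the vector field is affine on no segment. Then the set contains exactly one almost periodic solution. It attracts all trapped solutions in the mean, and in the usual sense if the integral of the rate diverges to $+\infty$. It need not be uniformly stable. A version with a different one-instant condition holds for every norm. Both versions are false if analyticity is replaced by $C^\infty$ smoothness. We deduce entrainment criteria with non-strict averaged inequalities.

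## 1. Introduction

An almost periodic differential equation can have bounded solutions and no almost periodic solution. The classical existence theorems exclude this by assuming separation or uniform stability [5, 10, 12], non-expansiveness [3, 7, 10], or negative Lyapunov exponents [14].

Karafyllis and Krstic [9] recently gave a criterion in terms of a time-varying contraction rate $p(t)$, obtained from the matrix measure of the Jacobian on a convex, compact set. They require $\int_0^{+\infty}p=+\infty$ together with a uniformity condition, called property (I). Proposition 1 below shows that these requirements say exactly that the best rate has positive lower mean.

This paper treats the boundary case of mean zero. An almost periodic rate of mean zero can have an unbounded integral. It then permits arbitrarily large expansion on suitable time intervals, even if $\int_0^{+\infty}p=+\infty$, and uniform stability can be lost [4]. There are scalar linear equations of this kind with bounded solutions and no almost periodic solution [8, 10, 11]. Without uniform stability one usually obtains only almost automorphic solutions [13]. Apart from [9], the closest works known to us are [1, 2]. They describe the attractors of scalar equations consisting of a linear part and a dissipative term, including pinched and chaotic attractors at mean zero.

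We show that, for analytic systems of any dimension, failure at mean zero is a linear phenomenon. Suppose that the norm is strictly convex and a solution is trapped away from the boundary. If there is no almost periodic solution, then there is a moving straight line on which the system is exactly the scalar equation $\dot s=-p(t)s$ (Theorem 2). Nonlinearity at a single instant therefore replaces property (I). For existence and uniqueness, it also allows the divergence of the integral to be weakened to a non-negative mean (Theorem 1). For arbitrary norms, analytic arcs take the place of lines. To our knowledge, analyticity in the state has not been used for this purpose before.

The proofs use the standard skew-product formalism [12, 13] and invariant measures, as in [14]. From analytic geometry we borrow the Zariski tangent space [16], which we attach to the fibres of a minimal set. The main new step uses the unboundedness of the integral of $p$ to produce special vector fields tangent to that set.

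Section 2 states the main results. Section 3 gives examples and tests the hypotheses. Section 4 treats entrainment, Section 5 contains the proofs, and Section 6 concludes. A construction needed in Section 3 is given in the Appendix.

**Notation and Basic Notions**

* $|\cdot|$ is an arbitrary norm of $\mathbb R^n$, $\|\cdot\|$ is the induced matrix norm, and $\mu(G)=\lim_{h\to0^+}(\|I+hG\|-1)/h$ is the matrix measure.
* A row vector $\ell$ *norms* $v$ if $|\ell|_*=|v|=\ell v=1$, where $|\cdot|_*$ is the dual norm. In that case $\ell Gv\le\mu(G)$. The norm is *strictly convex* if no $\ell$ norms two different vectors. Weighted $q$-norms with $1<q<\infty$ are strictly convex.
* $D$ denotes differentiation with respect to the state, and $(\delta_\tau x)(t)=x(t+\tau)$.
* A solution is *trapped* in a set if it is defined and lies in that set for all $t\ge\tau$, for some $\tau$. It *converges in the mean* to $x^*$ if
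$$\lim_{T\to+\infty}\ \sup_{a\ge\tau}\frac1T\int_a^{a+T}|x(t)-x^*(t)|\,dt=0.$$

Almost periodicity is meant in the sense of Bohr [5]. We use two classical facts.

**Fact I** (see [5, 13])**:** *Let $f(t,x)$ be almost periodic in $t$ uniformly for $x$ in a compact set $C$. Its hull $\Omega$, the uniform closure of its time shifts on $\mathbb R\times C$, is compact. The flow $\omega\cdot t=\delta_t\omega$ is isometric, minimal and uniquely ergodic. Time averages of continuous functions on $\Omega$ converge uniformly, and every orbit visits every non-empty open set with bounded gaps. A continuous function on $\Omega$, evaluated along the orbit of $f$, is almost periodic, and its frequency module is contained in that of $f$.*

**Fact II** (Krylov–Bogolyubov)**:** *For a continuous semiflow on a compact metric space, the time averages along a forward orbit over intervals of length tending to infinity have weak limit points. These are invariant probability measures carried by the omega-limit set.*

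**Definition 1:** *The map $f$ is analytic on $C$ if the restrictions of $f(t,\cdot)$ to $C$ extend holomorphically to one connected open set $U\subseteq\mathbb C^n$ containing $C$, and the extension is bounded on $\mathbb R\times U$.*

## 2. Main Results

Consider the system
$$\dot x=f(t,x),\qquad x\in\mathbb R^n,\tag{2.1}$$
where $f$ and $Df$ are continuous. Let $C\subset\mathbb R^n$ be convex and compact. Our standing assumption is the following.

**(A)** *$f$ is almost periodic in $t$ uniformly in $x\in C$, $Df$ is bounded on $\mathbb R\times C$, and some solution of (2.1) is trapped in $C$.*

The best contraction rate on $C$ and its lower mean are
$$p(t)=-\max_{z\in C}\mu(Df(t,z)),\qquad \bar p=\lim_{T\to+\infty}\ \inf_{a\in\mathbb R}\frac1T\int_a^{a+T}p(t)\,dt.\tag{2.2}$$
The limit exists by superadditivity.

Theorem 1 in [9] has hypotheses that imply (A). It also requires a continuous function $\tilde p\le p$ with $\int_0^{+\infty}\tilde p=+\infty$ and the following property.

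**(I)** *There are $K,c>0$ such that for every $t$ there is $t_0<t$ with*
$$\int_{t_0}^t\tilde p(s)\,ds\ge c,\qquad\int_{t_0}^t\exp\Big(-\int_l^t\tilde p(s)\,ds\Big)dl\le K.$$

Its conclusion is that an almost periodic solution exists, inherits its frequencies from $f$, and attracts all solutions trapped in $C$.

**Proposition 1:** *Under (A), some continuous $\tilde p\le p$ has property (I) if and only if $\bar p>0$. In that case $p$ itself has property (I) and $\int_0^{+\infty}p=+\infty$.*

For $\bar p=0$ we use one more assumption and two definitions.

**(B)** *$Df$ is almost periodic in $t$ uniformly in $x\in C$, and some solution of (2.1) is trapped in a compact subset of $\operatorname{int}C$.*

Under (B), $p$ is almost periodic and $\bar p$ is its mean value.

**Definition 2:** *A neutral pair $(x,v)$ consists of a solution $x:\mathbb R\to\operatorname{int}C$ of (2.1) and a solution of $\dot v=(Df(t,x(t))+p(t)I)v$ with $|v(t)|\equiv1$.*

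**Definition 3:** *A neutral arc at time $t$ is a real analytic map $\gamma:(-\varepsilon,\varepsilon)\to C$ with $|\gamma'(0)|=1$ such that, for some $\ell$ that norms $\gamma'(0)$,*
$$\ell\,Df(t,\gamma(s))\,\gamma'(0)=-p(t)\quad\text{for all }s.$$

**Theorem 1 - Existence of an almost periodic solution without uniform contraction:** *Suppose that (A) holds and $\bar p\ge0$. If $\bar p=0$, suppose also that (B) and one of the following conditions hold.*

**(N1)** *There is no neutral pair.*

**(N2)** *$f$ is analytic on $C$, and at some time $t_1$ there is no neutral arc.*

**(N3)** *$f$ is analytic on $C$, the norm is strictly convex, and for some $t_1$ the map $f(t_1,\cdot)$ is affine on no non-degenerate segment in $C$.*

*Then:*

**(i)** *System (2.1) has exactly one almost periodic solution $x^*:\mathbb R\to C$. Its frequency module is contained in that of $f$.*

**(ii)** *Every solution trapped in $C$ converges in the mean to $x^*$.*

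**(iii)** *If $\int_0^{+\infty}p=+\infty$, or if (N1) holds, then $|x(t)-x^*(t)|\to0$ as $t\to+\infty$ for every solution trapped in $C$.*

By Proposition 1, the case $\bar p>0$ is Theorem 1 in [9]. Condition (N1) is close to the known ergodic criteria [14]. The contribution of this paper lies in (N2) and (N3), which allow zero Lyapunov exponents and the absence of uniform stability.

Under (B), the condition $\int_0^{+\infty}\tilde p=+\infty$ implies $\bar p\ge0$. Hence, for systems satisfying (B) and (N2) or (N3), property (I) can be deleted from Theorem 1 in [9] with no loss in the conclusion.

A neutral arc consists of maximizers of $\mu(Df(t,\cdot))$ on $C$. For analytic $f$, condition (N2) therefore holds whenever there are only finitely many maximizers at some time.

Theorem 1 follows from a description of the systems for which its conclusion fails.

**Theorem 2 - Structure of the exceptional systems:** *Suppose that (A) and (B) hold, $\bar p=0$, and (i) or (ii) fails. Then there is a neutral pair $(x,v)$. If $f$ is analytic on $C$, the pair can be chosen so that for every $t\in\mathbb R$:*

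**(a)** *there is a neutral arc at time $t$ with $\gamma(0)=x(t)$ and $\gamma'(0)=v(t)$;*

**(b)** *if the norm is strictly convex, then whenever $x(t)+sv(t)\in C$,*
$$f(t,x(t)+sv(t))=f(t,x(t))+s\,Df(t,x(t))v(t).\tag{2.3}$$

Equation (2.3) says that a curve $x(t)+s(t)v(t)$ in $C$ solves (2.1) exactly when $\dot s=-p(t)s$.

The proof of Theorem 2 has three steps.

> We first dispose of pairs of solutions whose distance evolves exactly at the rate $p$. If there are none, we find a neutral vector tangent to a minimal set. We then integrate this vector to an arc or a line.

## 3. Examples

**Example 1:** Consider the network
$$\dot x_i=-a(t)x_i-x_i^3+\sum_{j=1}^nW_{ij}(t)x_j+h_i(t),\qquad i=1,\dots,n.\tag{3.1}$$
All coefficients are almost periodic and $a$ has non-negative mean. The matrix $W(t)$ has non-negative off-diagonal entries and zero column sums.

Use the 1-norm. The cubic terms trap all solutions in a fixed ball, and we let $C$ be a larger ball about the origin. Since $\mu(Df(t,z))=-a(t)-3\min_iz_i^2$, we have $p=a$. A neutral arc with $v=\gamma'(0)$ would satisfy
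$$\ell W(t)v-3\sum_i\gamma_i(s)^2|v_i|=0.$$
As $\ell W(t)v\le\mu(W(t))=0$, this forces $\gamma_i\equiv0$ whenever $v_i\ne0$, contradicting $\gamma_i'(0)=v_i$. So (N2) holds, and (3.1) has exactly one almost periodic solution for every $h$.

This solution need not be uniformly stable. Take $n=1$, $h=0$ and $a(t)=\sum_{k\ge1}k^{-2}\sin(t/k^2)$. A Riemann sum comparison gives
$$\alpha(t):=\int_0^ta=\sum_{k\ge1}\big(1-\cos(t/k^2)\big)\sim\sqrt{|t|}\int_0^{+\infty}\big(1-\cos(s^{-2})\big)ds\qquad(|t|\to\infty).$$
Thus $x^*=0$ attracts all solutions. However, the positive solution
$$x(t)=e^{-\alpha(t)}\Big(1+2\int_{-\infty}^te^{-2\alpha(s)}ds\Big)^{-1/2}$$
also tends to $0$ as $t\to-\infty$. Hence $x^*$ is neither uniformly stable nor separated from the other bounded solutions. $\lhd$

The next example needs a construction. Linear equations of the following type go back to Zhikov and Levitan and to Johnson; see [8, 10, 11]. We give a proof in the Appendix because we need a prescribed coefficient and a nonlinear modification.

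**Proposition 2:** *Let $a$ be almost periodic with mean zero and $\sup_{t\ge0}\int_{-t}^0a=+\infty$. Then there is an almost periodic $b$ such that $\dot x=-a(t)x+b(t)$ has a solution $\xi:\mathbb R\to[0,2]$ that is not almost periodic. Moreover, there is a function $g(t,z)$ such that:*

* *$g$ and all its $z$-derivatives are almost periodic in $t$, uniformly on compact sets;*
* *$g=\partial_zg=0$ at $z=\xi(t)$;*
* *$\partial_zg>0$ and $\partial_z^2g\ne0$ for $z\ne\xi(t)$.*

**Example 2:** We test the hypotheses of Theorem 1. Let $a(t)=\sum_{k\ge1}k^{-2}\cos(t/k^2)$. Riemann sums give
$$\int_{-t}^0a=\int_0^ta=\sum_{k\ge1}\sin(t/k^2)\sim\sqrt{\pi t/2}\qquad(t\to+\infty).$$
Take $b,\xi,g$ from Proposition 2. A scalar equation with $\partial_xf\le-a(t)$ has at most one bounded entire solution, because the difference $w$ of two such solutions satisfies $|w(0)|\le\|w\|_\infty\exp(-\int_{-t}^0a)$.

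In (a)–(c) below, (A) and (B) hold with $p=a$. In particular, $\bar p=0$ and $\int_0^{+\infty}p=+\infty$.

(a) *Nonlinearity is needed.* The analytic equation $\dot x=-a(t)x+b(t)$, with $C=[-3,3]$, has $\xi$ as its only bounded entire solution. It has no almost periodic solution.

(b) *Analyticity cannot be replaced by $C^\infty$ smoothness in $x$.* The same is true of $\dot x=-a(t)x+b(t)-g(t,x)$. Yet, at every time, the right-hand side is affine on no interval and its derivative has a single maximizer.

(c) *Strict convexity is needed in (N3).* Use the $\infty$-norm, $C=[-3,3]\times[-1,1]$, and
$$\dot x_1=-a(t)x_1+b(t),\qquad\dot x_2=-(9+\|a\|_\infty)x_2+x_1^2+x_2^2.$$
The solution with $x_1=\xi$ and $x_2(0)=0$ satisfies $|x_2|\le1/2$ for $t\ge0$. The vector field is analytic and affine on no segment. By (a), there is no almost periodic solution.

(d) *The threshold $\bar p\ge0$ cannot be lowered.* For $0<\varepsilon<1$, the equation $\dot x=\varepsilon x-x^3$ on $C=[-1,1]$ satisfies (A), (B) and (N3) with $\bar p=-\varepsilon$. It has three equilibria. $\lhd$

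## 4. Global Entrainment to Almost Periodic Inputs

Consider the control system
$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\tag{4.1}$$
where $f$ is real analytic. Fix a strictly convex norm and an almost periodic input $u$, which need not be small.

**Corollary 1:** *Suppose that the following hold for some $R>0$.*

**(P1)** *All solutions are forward complete and satisfy $\limsup_{t\to+\infty}|x(t)|<R$.*

**(P2)** *$\mu(Df(x,u(t)))\le r(t)$ for all $t$ and $|x|\le R$, where $r$ is continuous and $\liminf_{T\to+\infty}\frac1T\int_0^Tr\le0$.*

**(P3)** *For some $t_1$, the map $f(\cdot,u(t_1))$ is affine on no line.*

*Then (4.1) has exactly one almost periodic solution, and its frequency module is contained in that of $u$. All solutions converge to it in the mean. They converge to it in the usual sense if $\int_0^{+\infty}r=-\infty$.*

For stable linear systems with a bounded nonlinearity, (P3) is unnecessary. See [6] for entrainment of Lur'e systems by incremental stability methods.

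**Corollary 2:** *Let $f(x,u)=Hx+g(x,u)$, where $H$ is Hurwitz, $g$ is real analytic, and $g(x,u(t))$ is bounded on $\mathbb R^n\times\mathbb R$. Then (P1) holds for all large $R$. If (P2) holds for one such $R$, the conclusions of Corollary 1 hold.*

For instance, consider the neural network $\dot x=-x+u_0(t)W\tanh(x)+u_1(t)$, where $\tanh$ acts componentwise and $u_0$ is scalar. In the Euclidean norm we may take $r(t)=-1+\|W\||u_0(t)|$. For almost periodic $u_0,u_1$, there is therefore a unique almost periodic response, attracting in the mean, whenever
$$\|W\|\lim_{T\to+\infty}\frac1T\int_0^T|u_0(t)|\,dt\le1.$$
With the same bound, [9] requires strict inequality. The constant $1$ is optimal, since $\dot x=-x+c\tanh x$ has three equilibria for $c>1$.

## 5. Proofs

Throughout, $L>0$ is a bound for $\|Df\|$ on $\mathbb R\times C$. Thus $|p|\le L$.

**Proof of Proposition 1:** Suppose that $\bar p>0$. Then $\int_0^{+\infty}p=+\infty$, and there is $T$ with $\int_{t-T}^tp\ge1$ for all $t$. So (I) holds for $p$ with $c=1$ and $K=Te^{LT}$.

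Conversely, if some $\tilde p\le p$ has property (I), then so does $p$. Put $T_0=Ke^c$. For every $t$ there is $l\in[t-T_0,t)$ with $\int_l^tp\ge c$. Otherwise we would have $t_0<t-T_0$, and the second integral in (I) would exceed $T_0e^{-c}=K$.

Each such window has length between $c/L$ and $T_0$. Filling $[a,a+T]$ with windows from the right gives $\int_a^{a+T}p\ge c(T/T_0-1)-LT_0$. Hence $\bar p\ge c/T_0$. $\lhd$

**Proof of Theorem 1 for $\bar p>0$:** This is the argument of [9]. There are $\alpha,c>0$ with $\int_s^tp\ge\alpha(t-s)-c$ for $s\le t$. Shift a trapped solution along times $\tau_i\to+\infty$ with $\delta_{\tau_i}f\to f$. The Arzelà–Ascoli theorem gives a solution $x^*:\mathbb R\to C$. Coppel's inequality [15] and variation of constants give
$$\|\delta_\tau x^*-x^*\|_\infty\le\frac{e^c}{\alpha}\sup_{\mathbb R\times C}|\delta_\tau f-f|.$$
So $x^*$ is almost periodic, with module contained in that of $f$. Coppel's inequality also shows that trapped solutions converge to $x^*$. This gives (ii), (iii) and uniqueness. $\lhd$

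**The flow on the hull.** Until the proof of Theorem 1 is finished, assume (A), (B) and $\bar p=0$. Let $\Omega$ be the hull of $f$, let $\omega_0=f$, and put $F(\omega,x)=\omega(0,x)$.

By (B), whenever shifts of $f$ converge, the corresponding shifts of $Df$ converge to the Jacobian of the limit. Hence $DF$ is continuous on $\Omega\times C$. If $f$ is analytic on $C$, Montel's theorem and the identity theorem extend $F$ to a continuous map on $\Omega\times U$ that is holomorphic in $x$.

Let $\varphi_t(\omega,x)$ denote the solution of $\dot x=F(\omega\cdot t,x)$ that starts from $x$ at time $0$. Define
$$P(\omega)=-\max_{z\in C}\mu(DF(\omega,z)),\qquad J=DF+PI,$$
$$\lambda_t(\omega)=\exp\Big(-\int_0^tP(\omega\cdot s)\,ds\Big),\qquad\Psi_t=\lambda_t^{-1}D\varphi_t.$$
Then $P(\omega_0\cdot t)=p(t)$ and $\mu(J)\le0$ on $\Omega\times C$. By Fact I,
$$t^{-1}\ln\lambda_t(\omega)\to0\quad\text{uniformly in }\omega\text{ as }t\to+\infty.\tag{5.1}$$
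By Coppel's inequality, for any two solutions in $C$,
$$|x(t)-y(t)|/\lambda_t(\omega)\ \text{ is non-increasing}.\tag{5.2}$$
Likewise, $\|\Psi_t\|\le1$ for $t\ge0$ along solutions in $\operatorname{int}C$.

Let $\mathcal K$ be the compact set of all $(\omega,x)$ through which there is an entire solution in $C$. It carries the continuous flow $(\omega,x)\cdot t=(\omega\cdot t,\varphi_t(\omega,x))$. By (B), it contains a minimal set $M\subset\Omega\times\operatorname{int}C$, whose fibres we denote by $M_\omega$. Fix $\rho>0$ smaller than the distance of these fibres from $\partial C$. Define the compact invariant sets
$$\mathcal P=\{(\omega,x,y):(\omega,x)\in M,\ (\omega,y)\in\mathcal K\},$$
$$S=\{(\omega,x,v):(\omega,x)\in M,\ |\Psi_t(\omega,x)v|=1\text{ for all }t\in\mathbb R\}.$$
On $S$, the vector $v$ evolves as $v_t=\Psi_tv$.

An *obstruction* is a non-empty compact invariant subset of $S$. When $f$ is analytic on $C$, we also require the following at each of its points.

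**(O1)** There are $\ell$ norming $v$ and an analytic arc $\gamma$ with $\gamma(0)=x$, $\gamma'(0)=v$ and $\ell J(\omega,\gamma(s))v\equiv0$.

**(O2)** If the norm is strictly convex, $s\mapsto F(\omega,x+sv)$ is affine near $0$.

Since $\Omega$ is minimal, an obstruction contains a point over $\omega_0$. The orbit of that point is a neutral pair with all the properties in Theorem 2, where (2.3) follows from (O2) by analytic continuation. It therefore suffices to construct an obstruction.

**Lemma 1:** *If some invariant probability measure on $\mathcal P$ is not carried by the diagonal $\{x=y\}$, then there is an obstruction.*

**Proof:** After restriction and normalization, we have an invariant probability measure $\nu$ carried by $\{x\ne y\}$. Let $d_t$ be the distance between the two solutions at time $t$. By (5.2),
$$\Delta:=\ln\lambda_1+\ln d_0-\ln d_1\ge0.$$
The first term has integral zero by unique ergodicity. The difference $\ln d_0-\ln d_1$ is bounded in absolute value by $L$. Its integral is also zero: replace $\ln d$ by $\max(\ln d,-k)$, use invariance, and let $k\to\infty$ by dominated convergence.

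Hence $\Delta=0$ almost everywhere. By invariance and (5.2), there is a point $(\omega,x,y)$ with $d_t=\lambda_td_0>0$ for all $t\ge0$.

Put $v=(y-x)/d_0$ and fix $0<t<T$. For small $\sigma>0$, the solution $z_\sigma$ starting from $x+\sigma v$ stays in $C$ on $[0,T]$. By (5.2), for $\theta\in[0,T]$,
$$|z_\sigma(\theta)-x(\theta)|\le\sigma\lambda_\theta,\qquad|y(\theta)-z_\sigma(\theta)|\le(d_0-\sigma)\lambda_\theta.\tag{5.3}$$
The triangle inequality forces equality in both estimates. Thus $w_\sigma(\theta)=(z_\sigma(\theta)-x(\theta))/(\sigma\lambda_\theta)$ has norm one. It tends to $v_\theta$ as $\sigma\to0$, so $|v_t|=1$.

Now let $f$ be analytic, and let $\ell_\sigma$ norm $w_\sigma(t)$. The function $\theta\mapsto\ell_\sigma w_\sigma(\theta)$ is maximal at $t$. Its derivative there is the average of $\ell_\sigma J(\omega\cdot t,z)w_\sigma(t)$ over the segment from $x(t)$ to $z_\sigma(t)$. The integrand is non-positive, so it vanishes on the segment. By analyticity it vanishes at $z=x(t)+sw_\sigma(t)$ for all $|s|\le\rho$. Letting $\sigma\to0$ along a subsequence, we find $\ell$ norming $v_t$ with
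$$\ell J(\omega\cdot t,x(t)+sv_t)v_t=0\quad\text{for }|s|\le\rho.\tag{5.4}$$

If the norm is strictly convex, equality in (5.3) gives $z_\sigma(\theta)=x(\theta)+\sigma(y(\theta)-x(\theta))/d_0$. Hence $w_\sigma(\theta)=v_\theta$. Differentiation in $\theta$ shows that $F(\omega\cdot t,z_\sigma(t))$ is affine in $\sigma$ for small $\sigma>0$. By analyticity,
$$s\mapsto F(\omega\cdot t,x(t)+sv_t)\ \text{ is affine for }|s|\le\rho.\tag{5.5}$$

The property $|v_t|=1$ and properties (5.4) and (5.5) pass to limits. So the omega-limit set of $(\omega,x,v)$ is an obstruction. $\lhd$

A family of linear subspaces $E_q$ over a compact invariant set is *closed* if $\{(q,w):w\in E_q\}$ is closed. It is *invariant* if the derivative of the flow in the state maps $E_q$ onto $E_{q\cdot t}$. A family over $M$ *meets* $S$ if $v\in E_q$ for some $(q,v)\in S$. A *secant direction* at $q\in M$ is a limit of vectors $(y_i-x_i)/|y_i-x_i|$, where $(\omega_i,x_i)\ne(\omega_i,y_i)$ lie in $M$ and both tend to $q$.

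**Lemma 2:** *If a closed invariant family $E$ over $M$ does not meet $S$, then there is $T>0$ with $|D\varphi_T(q)v|\le|v|/4$ for all $q\in M$ and $v\in E_q$.*

**Proof:** Suppose that for every $k$ some unit vector in $E$ satisfies $|\Psi_{2k}v|=1$. Then $|v_t|=1$ on $[0,2k]$. Shifting by $k$ and passing to a limit shows that $E$ meets $S$, a contradiction.

By compactness, there are therefore $T_0>0$ and $c<1$ with $|\Psi_{T_0}v|\le c|v|$ on $E$. Iterate this estimate and use (5.1). $\lhd$

**Lemma 3:** *Suppose that all invariant probability measures on $\mathcal P$ are carried by the diagonal, and that (i) or (ii) fails. Then*
$$\sup_{t\ge0,\ \omega\in\Omega}\lambda_t(\omega)=+\infty,\qquad\inf_{t\ge0,\ \omega\in\Omega}\lambda_t(\omega)=0.\tag{5.6}$$
*Moreover, every closed invariant family $E$ over $M$ that contains all secant directions meets $S$.*

**Proof:** Suppose first that all fibres of $M$ are singletons. Then $M$ is the graph of a continuous function on $\Omega$. Fact I gives an almost periodic solution $x^*$ with the required module. For a trapped solution $x$, apply Fact II to $(\omega_0\cdot t,x^*(t),x(t))$. All limit measures are invariant measures on $\mathcal P$, so they are carried by the diagonal. This proves (ii). Uniqueness follows, because a non-negative almost periodic function of mean zero vanishes. So (i) and (ii) hold, contrary to assumption.

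Hence some fibre contains two points $x\ne y$. If the supremum in (5.6) were finite, (5.2) would bound $|x(t)-y(t)|$ away from zero for $t\le0$. The alpha-limit set of this pair would then carry an invariant measure off the diagonal. So the supremum is infinite.

Suppose that the infimum is $c>0$. Choose $T>0$ and a non-empty open set on which $\lambda_T>2/c$. An orbit visits this set at a sequence of times whose gaps are bounded and at least $T$. Between consecutive times, $\lambda$ at least doubles. This contradicts (5.1) and proves (5.6).

Finally, suppose that $E$ does not meet $S$, and take $T$ from Lemma 2. There is $\varepsilon>0$ such that
$$x,y\in M_\omega,\ |x-y|\le\varepsilon\ \Longrightarrow\ |\varphi_T(\omega,x)-\varphi_T(\omega,y)|\le|x-y|/2.$$
Otherwise compactness would give a secant direction $w$ with $|D\varphi_Tw|\ge1/2$.

By (5.2) and the second part of (5.6), $\operatorname{diam}M_\omega<\varepsilon$ on a non-empty open subset of $\Omega$. Every backward orbit visits this subset at arbitrarily early times. So, for every $\omega$, we have $\operatorname{diam}M_\omega\le e^{LT}2^{-k}\varepsilon$ with $k$ arbitrarily large. All fibres are then singletons, a contradiction. $\lhd$

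**Tangent spaces of minimal sets.** Suppose now that $f$ is analytic on $C$. Besides the original flow, we use its lift
$$(\omega,x,v,\ell)\cdot t=(\omega\cdot t,\varphi_t(\omega,x),v_t,\ell_t),\qquad v_t=\Psi_tv,\quad\ell_t=\ell\Psi_t^{-1}.\tag{5.7}$$
Let $N$ be either $M$ or a compact minimal set of (5.7) lying over $M$. Write its points as $q=(\omega,\zeta)$, where $\zeta=x$ or $\zeta=(x,v,\ell)$.

A function is *admissible* near $q$ if it is continuous on the product of a neighbourhood of $\omega$ and a complex neighbourhood of $\zeta$, holomorphic in $\zeta$, and real for real $\zeta$. Admissibility is preserved by differentiation in $\zeta$, by the implicit function theorem, and by composition with the time-$t$ map of the flow.

Let $\mathcal I_q$ be the set of admissible functions that vanish at all points of $N$ near $q$. Define the real vector space
$$T_qN=\{w:D_\zeta h(q)w=0\text{ for all }h\in\mathcal I_q\}.$$
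The functions in $\mathcal I_q$ must vanish on nearby fibres too. Thus $T_qN$ can be non-zero even if the fibre through $q$ is a single point. In the lifted case, let $V_q\subseteq T_qN$ consist of the vectors whose $x$-component is zero.

**Lemma 4:**

**(a)** *The families $TN$ and $V$ are closed, invariant, of constant dimension and continuous. The family $TM$ contains all secant directions.*

**(b)** *Let $X$ be an admissible vector field near $q$ with $X(q')\in T_{q'}N$ for all nearby $q'\in N$. Then every $h\in\mathcal I_q$ vanishes near $q$ on the integral curve of $X$ through $q$, with $\omega$ held fixed.*

**(c)** *In the lifted case, projection to the $x$-component maps $T_qN$ onto $T_{(\omega,x)}M$.*

**Proof:** (a) A function in $\mathcal I_q$ belongs to $\mathcal I_{q'}$ for all nearby $q'\in N$, and its differential is continuous. So $TN$ is closed. Composition with the flow gives invariance. Both properties pass to $V$.

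For a closed invariant family, the set where the dimension is largest is closed and invariant. By minimality it is all of $N$. A closed family of constant dimension is continuous. The statement on secant directions follows from the mean value theorem.

(b) If $h\in\mathcal I_q$, then $Xh=(D_\zeta h)X\in\mathcal I_q$. Hence $X^jh(q)=0$ for all $j$. These numbers are the derivatives of $h$ along the integral curve, and the restriction of $h$ to that curve is analytic.

(c) Write $y=(v,\ell)$ and put $r=3n-\dim TN$ and $k=2n-\dim V$. The projection of $T_qN$ has dimension $n-(r-k)$. It is contained in $TM$, because functions vanishing on $M$ pull back to functions vanishing on $N$. By (a), it suffices to find one point of $M$ where $\dim TM\le n-(r-k)$.

Choose $g_1,\dots,g_r\in\mathcal I_q$ with independent differentials at $q$. Their common kernel is $T_qN$, so $D_yg(q)$ has rank $k$. After reordering, split $y=(y',y'')$ so that $D_{y'}(g_1,\dots,g_k)$ is invertible near $q$.

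Take a small neighbourhood $O$ of $q$ that is a product of an open subset of $\Omega$ and polydiscs. On $O$, solve $g_1=\dots=g_k=0$ as $y'=\phi(\omega,x,y'')$. The functions
$$h_j(\omega,x,y'')=g_j(\omega,x,\phi(\omega,x,y''),y''),\qquad k<j\le r,$$
vanish on $N\cap O$ and have independent differentials at $q$.

For $q'\in N\cap O$, the space $V_{q'}$ has dimension $2n-k$ and is annihilated by $D_y(g_1,\dots,g_k)$. It therefore projects isomorphically onto the $y''$-space. Consequently, if an admissible function $h(\omega,x,y'')$ vanishes on $N\cap O$, then $D_{y''}h$ vanishes there too. By induction, so do all its $y''$-derivatives. Analyticity gives
$$h_j(\omega,x,\cdot)\equiv0\quad\text{for all }(\omega,x)\in\pi(N\cap O),$$
where $\pi:N\to M$ is the projection.

Freeze $y''$ at its value at $q$. We obtain $r-k$ admissible functions of $(\omega,x)$ that vanish on $\pi(N\cap O)$. Their differentials are independent at $\pi(q)$. They remain independent on $\pi(O')$ for a small compact neighbourhood $O'\subset N\cap O$ of $q$ in $N$.

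By minimality, finitely many time translates of $O'$ cover $N$. So finitely many translates of the closed set $\pi(O')$ cover $M$, and $\pi(O')$ has an interior point in $M$. At that point $\dim TM\le n-(r-k)$. $\lhd$

**Proof of Theorem 2:** By Lemma 1, we may assume the hypotheses of Lemma 3. Taking $E=\mathbb R^n$ shows that $S\ne\emptyset$, which gives a neutral pair. Suppose from now on that $f$ is analytic on $C$.

*Step 1: A minimal set of norming pairs.* By Lemmas 3 and 4(a), there is $(\omega,x,v)\in S$ with $v\in T_{(\omega,x)}M$. For each integer $i\ge1$, choose a row vector that norms $v_i$ and transport it backward by (5.7). The product $\ell_tv_t$ is constant, and $|\ell_t|_*$ does not increase in backward time. So $\ell_t$ norms $v_t$ for $t\le i$. A subsequential limit gives an orbit on which $\ell_t$ norms $v_t$ for all $t$.

Let $N$ be a minimal subset of the closure of this orbit. At every point of $N$, we have $(\omega,x,v)\in S$, $v\in TM$, and $\ell$ norms $v$. We show that (O1) and (O2) hold on $N$, so that its projection to $S$ is an obstruction.

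At a point of $N$, the function $t\mapsto\ell v_t$ is maximal at $0$. Hence $\ell J(\omega,x)v=0$. The function $z\mapsto\ell J(\omega,z)v$ is non-positive, so it has a local maximum at $x$. For $t\ge0$, the function $z\mapsto\ell_t\Psi_t(\omega,z)v$ is at most $1$ near $x$ and equals $1$ at $x$. Since second derivatives are symmetric, we obtain on $N$
$$\ell Jv=0,\qquad\ell D^2F(v,\cdot)=0,\qquad\ell_tD^2\varphi_t(v,\cdot)=0\quad(t\ge0).\tag{5.8}$$

Differentiate (5.7) at a point of $N$ in a direction $(v,\kappa,\eta)$, whose $x$-component is the vector $v$ of that point. By the last identity in (5.8), for $t\ge0$ the image is
$$\big(\lambda_tv_t,\ \ \Psi_t\kappa+\lambda_t^{-1}D^2\varphi_t(v,v),\ \ \eta\Psi_t^{-1}\big).\tag{5.9}$$

*Step 2: A tangent vector along which $\ell$ is constant.* Let $W_q$ be the image of $T_qN$ under deletion of the middle component. The kernel of this map consists of the tangent vectors $(0,\kappa,0)$. These form a closed invariant family, which therefore has constant dimension. So $W$ is a continuous family.

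By Lemma 4(c), for each $q\in N$ there is $\eta_q$ with $(v,\eta_q)\in W_q$. We may choose $\eta_q$ uniformly bounded, since $W\to TM$ is a surjection of continuous vector bundles over the compact set $N$. Apply this at $q\cdot t$, multiply by $\lambda_t$, and pull back using (5.9). This gives
$$\big(v,\ \lambda_t(\omega)\,\eta_{q\cdot t}\Psi_t\big)\in W_q\quad\text{for all }q\in N,\ t\ge0.$$

By (5.6) and $\|\Psi_t\|\le1$, the second component tends to zero along some sequence of pairs $(q,t)$. Hence $(v,0)\in W_q$ at some point of $N$. The set of such points is closed, and it is forward invariant by (5.9). By minimality it is all of $N$. Thus
$$\text{for every }q\in N\text{ there is }\kappa_q\text{ with }(v,\kappa_q,0)\in T_qN.\tag{5.10}$$
As before, the vectors $\kappa_q$ may be chosen uniformly bounded.

*Step 3: Proof of (O1).* Fix $q\in N$ and take $g=(g_1,\dots,g_r)$ as in the proof of Lemma 4(c). By constancy of dimension, $TN=\ker D_\zeta g$ at all nearby points of $N$. At these points the linear system
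$$(D_vg)\kappa=-(D_xg)v$$
is solvable by (5.10), and $D_vg$ has constant rank by Step 2.

Choose a maximal invertible submatrix of $D_vg(q)$. Solve the corresponding equations by Cramer's rule, setting the other unknowns to zero. This defines an admissible function $\kappa$. At nearby points of $N$, the remaining equations are linear combinations of the chosen ones, so they hold as well.

Lemma 4(b) therefore applies to $X=(v,\kappa,0)$. Its integral curve through $q$ has the form $(\gamma(s),\gamma'(s),\ell)$, with $\gamma(0)=x$ and $\gamma'(0)=v$. By (5.8), the components of $\ell D^2F(v,\cdot)$ lie in $\mathcal I_q$. Hence, for small $s$,
$$\frac d{ds}\,\ell DF(\omega,\gamma(s))=\ell D^2F(\omega,\gamma(s))(\gamma'(s),\cdot)=0.$$
It follows that $\ell J(\omega,\gamma(s))v=\ell J(\omega,x)v=0$. This is (O1).

*Step 4: Proof of (O2).* Let the norm be strictly convex and fix $t\ge0$. By (5.8), the components of $\ell\Psi_t^{-1}D^2\varphi_t(v,\cdot)$ lie in $\mathcal I_q$. They vanish along the curve of Step 3, which means that $\ell\Psi_t(\omega,\gamma(s))^{-1}$ is constant for small $s$. Its value is $\ell_t$, and so
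$$\ell_t\Psi_t(\omega,\gamma(s))v=\ell v=1,\qquad|\Psi_t(\omega,\gamma(s))v|\le1.$$
Strict convexity forces $\Psi_t(\omega,\gamma(s))v=v_t$. Differentiating at $s=0$, and then at $t=0$, gives
$$D^2\varphi_t(v,v)=0\quad(t\ge0),\qquad D^2F(v,v)=0\qquad\text{on }N.\tag{5.11}$$

Now (5.9) and (5.10) yield
$$\big(v_t,\ \lambda_t(\omega)^{-1}\Psi_t\kappa_q,\ 0\big)\in T_{q\cdot t}N\quad\text{for all }q\in N,\ t\ge0.$$
Use the first part of (5.6) and pass to a limit. We find a point of $N$ where $(v,0,0)\in TN$. The set of such points is closed, and it is forward invariant by (5.9) and (5.11). So it equals $N$.

Apply Lemma 4(b) to $X=(v,0,0)$, whose integral curves are the lines $(x+sv,v,\ell)$. By (5.11), $D^2F(\omega,x+sv)(v,v)=0$ for small $s$. This is (O2). $\lhd$

**Proof of Theorem 1 for $\bar p=0$:** Each of (N1), (N2) and (N3) contradicts the conclusion of Theorem 2. Hence (i) and (ii) hold. If $\int_0^{+\infty}p=+\infty$, then (iii) follows from (5.2).

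If (N1) holds, then $S$ is empty. By (ii) and minimality, $x^*(t)\in M_{\omega_0\cdot t}$: indeed, a solution in $M$ converges in the mean to $x^*$, so the minimal orbit closure of $(\omega_0,x^*(0))$ meets $M$. Lemma 2 with $E=\mathbb R^n$ gives $\|D\varphi_T\|\le1/4$ on $M$. So there is $\varepsilon>0$ such that every solution that comes within $\varepsilon$ of $x^*$ converges to it. By (ii), every trapped solution comes that close. $\lhd$

**Proof of Corollary 1:** Take $C=\{|x|\le R\}$. The map $(t,x)\mapsto f(x,u(t))$ is analytic on $C$, because the range of $u$ is bounded. It satisfies (A) and (B), and its module is contained in that of $u$.

Since $p\ge-r$, (P2) gives $\bar p\ge0$. Analytic continuation and (P3) give (N3). By (P1), all solutions are trapped in $C$ and all almost periodic solutions lie in $C$. Theorem 1 applies. $\lhd$

**Proof of Corollary 2:** Variation of constants gives (P1). As above, (A) and (B) hold and $\bar p\ge0$. Theorem 1 covers the case $\bar p>0$.

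Suppose that $\bar p=0$ and that (i) or (ii) fails. Take the pair $(x,v)$ of Theorem 2. By (2.3) and analyticity, $g(\cdot,u(t))$ is affine on the whole line $x(t)+\mathbb Rv(t)$. It is bounded, so it is constant on that line. Therefore $w(t)=\exp(-\int_0^tp)\,v(t)$ solves $\dot w=Hw$ and decays exponentially. This contradicts $|v|\equiv1$ and $\bar p=0$.

So (i) and (ii) hold. The last assertion follows from (5.2). $\lhd$

## 6. Conclusions

For analytic systems with a solution trapped away from the boundary, uniform contraction can be replaced by a non-negative mean rate and a nonlinearity condition at one instant. The threshold cannot be lowered, and $C^\infty$ smoothness does not suffice. At mean zero, our results do not cover the case in which all trapped solutions approach the boundary of $C$. They also do not cover state-dependent contraction metrics.

## Appendix

**Proof of Proposition 2:** Let $\Theta$ be the hull of $a$, and put $\theta_0=a$. For functions on $\Theta$, write $\mathcal Lh(\theta)=\dot h(\theta)+\theta(0)h(\theta)$, where the dot denotes the derivative along the flow.

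*Approximate solutions.* For $\varepsilon>0$ define
$$I_\varepsilon(\theta)=\int_{\mathbb R}\exp\Big(-\varepsilon|t|-\int_0^t\theta(s)\,ds\Big)dt,\qquad h_\varepsilon=\frac{\min I_\varepsilon}{I_\varepsilon}.$$
The integral converges uniformly because $a$ has mean zero. Thus $h_\varepsilon$ is continuous and positive, with maximum $1$. Differentiation along the flow shows that $\mathcal Lh_\varepsilon$ is continuous and $|\mathcal Lh_\varepsilon|\le\varepsilon h_\varepsilon$. Hence
$$h_\varepsilon(\theta)\le\exp\Big(\varepsilon t-\int_{-t}^0\theta(s)\,ds\Big)\quad\text{for }t\ge0.\tag{A.1}$$

For $k\ge1$, put $\eta_k=2^{-k-2}$. Let $U_k$ be the set of $\theta$ with $\exp(-\int_{-t}^0\theta)<\eta_k$ for some $t\ge0$. This set is open and contains the orbit of $\theta_0$. By (A.1), on any compact subset of $U_k$ we have $h_\varepsilon\le\eta_k$ for all small $\varepsilon$.

*Localization.* We construct functions $\chi_k$ with support in $U_k$ by induction. Choose $\varepsilon_k\le2^{-k}$ so that $h_{\varepsilon_k}\le\eta_j$ on $\operatorname{supp}\chi_j$ for all $j<k$. Choose $t_k$ with $h_{\varepsilon_k}(\theta_0\cdot t_k)>1/2$.

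Take a continuous $\beta_k:\Theta\to[0,1]$ equal to $1$ on $\{\theta_0\cdot t:|t-t_k|\le2^k\}$, with support in the open set $\{\theta:\theta\cdot s\in U_k\text{ for all }|s|\le2^k\}$. Set
$$\chi_k(\theta)=2^{-k-1}\int_{-2^k}^{2^k}\beta_k(\theta\cdot s)\,ds,\qquad u_k=\chi_kh_{\varepsilon_k}.$$
Then $0\le u_k\le1$, $u_k(\theta_0\cdot t_k)>1/2$, and $\mathcal Lu_k$ is continuous with $|\mathcal Lu_k|\le2^{1-k}$.

Given $\theta$, let $k_1<k_2<\dots$ be the indices with $\theta\in\operatorname{supp}\chi_k$. Then $u_{k_{i+1}}(\theta)\le\eta_{k_i}$. So the terms after the first sum to at most $1/4$. At $\theta_0\cdot t_k$, the first index is $k$.

*The linear equation.* Choose a subsequence $k(i)$ along which $\theta_0\cdot t_{k(i)}$ converges. Define
$$\xi(t)=\sum_iu_{k(2i)}(\theta_0\cdot t),\qquad b(t)=\sum_i\mathcal Lu_{k(2i)}(\theta_0\cdot t).$$
The second series converges uniformly on $\Theta$, so $b$ is almost periodic. We have $0\le\xi\le5/4$. Passing to the limit in the integral equations for the partial sums gives $\dot\xi=-a\xi+b$. Moreover, $\xi(t_{k(2i)})>1/2$ and $\xi(t_{k(2i+1)})\le1/4$.

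Put $\tau_i=t_{k(2i+1)}-t_{k(2i)}$. Since the flow on $\Theta$ is isometric, $\delta_{\tau_i}a\to a$ and $\delta_{\tau_i}b\to b$ uniformly, while $\|\delta_{\tau_i}\xi-\xi\|_\infty\ge1/4$. If $\xi$ were almost periodic, a subsequence of $\delta_{\tau_i}\xi$ would converge uniformly to a second bounded entire solution. This is impossible because $\sup_{t\ge0}\int_{-t}^0a=+\infty$.

*The nonlinear term.* Let $\Gamma$ be the closure of $\{(\theta_0\cdot t,\xi(t)):t\in\mathbb R\}$ in $\Theta\times[0,2]$. It is invariant under the linear equations of the hull. By uniqueness of the bounded entire solution, its fibre over $\theta_0\cdot t$ is $\{\xi(t)\}$.

The maximum $\xi^+$ and the minimum $\xi^-$ of the fibres are upper and lower semicontinuous, respectively. So there are continuous $\xi_k^\pm:\Theta\to[0,2]$ with $\xi_k^+\downarrow\xi^+$ and $\xi_k^-\uparrow\xi^-$. Take $\psi\in C^\infty(\mathbb R)$ with $\psi=0$ on $(-\infty,0]$ and $\psi''>0$ on $(0,+\infty)$. Define
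$$g(t,z)=\sum_{k\ge1}2^{-k}\Big[\psi\big(z-\xi_k^+(\theta_0\cdot t)\big)-\psi\big(\xi_k^-(\theta_0\cdot t)-z\big)\Big].$$

This series and all its $z$-derivatives converge uniformly for $t\in\mathbb R$ and bounded $z$. At $z=\xi(t)$, all terms vanish together with their derivatives. For $z>\xi(t)$, only terms of the first kind contribute, and some are non-zero. Hence $\partial_zg>0$ and $\partial_z^2g>0$ there. Similarly, $\partial_zg>0$ and $\partial_z^2g<0$ for $z<\xi(t)$. $\lhd$
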